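# Stochastic Convex Optimization: Sharp Local Growth Implies Exact Solutions from Finitely Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic optimization with convex, $G$-Lipschitz losses over a compact convex subset of $\mathbb R^d$. We assume that the expected loss grows at least linearly, with slope $1/c$, in the distance to its optimal set. Restarted stochastic subgradient methods converge linearly in this setting, but their sample size diverges as the target error tends to zero. We show that finitely many samples suffice for zero error. With $\kappa=cG$, minimizing the empirical risk plus one Gaussian linear term returns an exact population minimizer, with high probability, from $\widetilde O(\kappa^2+\kappa\sqrt d)$ samples. The optimal set may be any compact convex set, and the method does not use $c$.

Three lower bounds complement this result. Without the perturbation, no sample size suffices uniformly over the class, even in the plane. No data-independent linear perturbation improves our bound by more than a logarithmic factor. Finally, no estimator has a dimension-free guarantee of exactness, and in sufficiently high dimension none has a worst-case error that decays faster than linearly.

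## 1. Introduction

The subject of this paper is the problem

$$\min_{w\in\mathcal K}F(w):=\mathbb E_\xi[f(w;\xi)],\tag{1}$$

where $\mathcal K\subset\mathbb R^d$ is compact and convex, and each $f(\cdot;\xi)$ is convex and $G$-Lipschitz. Write $\mathcal K_*$ for the optimal set and $F_*$ for the optimal value.

Xu, Lin and Yang (2017) showed that the growth of $F$ near $\mathcal K_*$ controls the cost of solving (1). Suppose that $\mathrm{dist}(w,\mathcal K_*)\le c(F(w)-F_*)^\theta$ on the $\epsilon$-sublevel set. Their accelerated stochastic subgradient method (ASSG) then reduces an initial gap $\epsilon_0$ to $O(\epsilon)$ using about $c^2G^2\epsilon^{-2(1-\theta)}\log(\epsilon_0/\epsilon)$ samples. In the sharp case $\theta=1$, the accuracy enters only through the logarithm, because each halving of the error consumes a fresh batch. We ask whether this last dependence is needed:

*Does sharp growth allow (1) to be solved exactly from a finite sample?*

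Exact recovery by empirical risk minimization (ERM) is classical when the minimizer is unique, or when the problem is polyhedral with finitely many scenarios. The growth condition requires neither property, and the general case has a different difficulty. Sampling noise tilts the empirical objective along $\mathcal K_*$ and pushes its minimizer to the boundary of that set. The point reached depends on the sample, and that same sample may fail to detect the boundary there.

We prove that a small random tilt removes this failure. Let $\kappa=cG$. Our results for $\theta=1$ are as follows.

| Method | Samples for an exact solution | Result |
|---|---|---|
| ERM with a Gaussian linear perturbation | $\widetilde O(\kappa^2+\kappa\sqrt d)$ suffice | Theorem 1 |
| ERM | no finite number, even for $d=2$, $\kappa=4$ | Theorem 2 |
| ERM with any data-independent linear perturbation | $\Omega(\kappa^2+\kappa\sqrt d)$ needed, for $d\ge2$, $\kappa\ge4$ | Theorem 3 and its remark |
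| Any estimator | $\Omega(\kappa^2\log d/\log\kappa)$ needed, for $d\ge\kappa^2\ge9$ | Corollary 1 |

The upper bound does not depend on the diameter of $\mathcal K$ or the shape of $\mathcal K_*$, and it is sublinear in $d$. It counts samples and presumes that the perturbed empirical problem is solved exactly. It is tight up to a logarithm among linear perturbations. We do not determine the optimal dependence on $d$ among all estimators.

## 2. Related Work

**Stochastic approximation under growth.** Restarts were analyzed under uniform convexity by Juditsky and Nesterov (2014), and under local growth by Xu et al. (2017) and Liu et al. (2018). Davis et al. (2019) proved linear convergence on sharp problems, including some nonconvex ones. All of these sample bounds diverge as $\epsilon\to0$. Oracle lower bounds such as those of Agarwal et al. (2012) do not cover estimators that inspect and reuse whole sampled functions.

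**Empirical risk minimization.** The closest predecessor is Shapiro and Homem-de-Mello (2000); see also Shapiro et al. (2002). They proved that ERM is exact with probability tending to one exponentially fast in the two special cases mentioned above. Covering the directions at a unique minimizer gives a sample size of $\widetilde O(\kappa^2d)$. The guarantees of Liu et al. (2018) allow general optimal sets, but give a positive error at every sample size.

Without growth, the sample complexity of ERM is $\widetilde\Theta(d/\epsilon+1/\epsilon^2)$ (Feldman, 2016; Carmon et al., 2024). Burla and Livni (2026) give examples on which all empirical minimizers fail. Strongly convex regularization gives dimension-free bounds for positive error (Shalev-Shwartz et al., 2009).

**Borrowed ideas.**

- Random linear perturbations appear in online learning (Kalai and Vempala, 2005) and in private ERM (Chaudhuri et al., 2011).
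- Splitting a loss into linear noise and a nonnegative remainder follows Carmon et al. (2024).
- Lemma 4 adapts the argument that privacy implies generalization (Dwork et al., 2015; Bassily et al., 2016).
- The walk in Lemma 2 resembles the partial-coloring walk of Lovett and Meka (2015). The iteration in Section 4.3 is a capped variant of the randomized Kaczmarz method (Strohmer and Vershynin, 2009).
- Theorems 2 and 3 draw on Feldman's construction and on fingerprinting (Bun et al., 2014).
- Exterior powers, used in Theorem 4, are a standard source of extremal examples for noncommutative Khintchine inequalities (Haagerup and Musat, 2007).

## 3. Preliminaries

Norms are Euclidean, and $\mathcal B(R)$ is the closed ball of radius $R$ about the origin.

**Assumption 1.**

(a) $\mathcal K$ is nonempty, compact and convex.

(b) $\xi$ takes values in a standard Borel space, $f$ is Borel, and $f(w;\cdot)$ is integrable.

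(c) Each $f(\cdot;\xi)$ is convex and $G$-Lipschitz on $\mathbb R^d$.

Part (c) loses no generality, since a convex Lipschitz function on $\mathcal K$ extends to $\mathbb R^d$ with the same constant.

**Definition 1.** $F$ has *sharp growth* with constant $c$ if

$$\mathrm{dist}(w,\mathcal K_*)\le c\,(F(w)-F_*)\qquad\text{for all }w\in\mathcal K.\tag{2}$$

**Remark.** This is the local growth condition with $\theta=1$, also called a weak sharp minimum (Burke and Ferris, 1993). If it holds on some $\epsilon$-sublevel set with $\epsilon>0$, convexity extends it to $\mathcal K$. By increasing $c$ if necessary, we assume $\kappa=cG\ge1$. We also put $\mu=1/c$ and $L=6G$.

We use the standard rule for subdifferentials of expectations of convex Lipschitz functions (Bertsekas, 1973): the elements of $\partial\,\mathbb E h(w;\xi)$ are exactly the means of measurable selections from $\partial h(w;\xi)$.

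**Lemma 1.** *Under Assumption 1 and (2), after discarding a null set of $\xi$, we can write*

$$f(w;\xi)=b(\xi)+\langle\zeta(\xi),w\rangle+r(w;\xi),\qquad w\in\mathcal K.$$

*Here $\mathbb E\zeta=0$ and $\|\zeta\|\le L/2$. The function $r(\cdot;\xi):\mathbb R^d\to[0,\infty)$ is convex, $L$-Lipschitz and zero on $\mathcal K_*$.*

*Moreover, fix $w_*\in\mathcal K_*$. Let $N$ be the normal cone of $\mathcal K_*$ at $w_*$, and let $D(\xi)=\partial r(w_*;\xi)$. Then:*

*(a) $0\in D(\xi)\subseteq N\cap\mathcal B(L)$.*

*(b) For each unit vector $v\in N$, there is a measurable selection $g(\xi)\in D(\xi)$ with $\mathbb Eg=\mu v$.*

**Proof.** Let $\tilde f=f+2G\,\mathrm{dist}(\cdot,\mathcal K)$ and $\tilde F=\mathbb E\tilde f$. If $w'$ is the projection of $w$ onto $\mathcal K$, then

$$\tilde F(w)-F_*\ge F(w')-F_*+G\|w-w'\|\ge\mu\,\mathrm{dist}(w,\mathcal K_*).$$

Fix $w_\circ\in\mathcal K_*$. Since $0\in\partial\tilde F(w_\circ)$, there is a selection $\zeta(\xi)\in\partial\tilde f(w_\circ;\xi)$ with mean zero, and it has norm at most $3G$. Define

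$$r(w;\xi)=\tilde f(w;\xi)-\tilde f(w_\circ;\xi)-\langle\zeta(\xi),w-w_\circ\rangle .$$

This function is nonnegative, convex and $L$-Lipschitz, and its mean is $\tilde F-F_*$. It therefore vanishes almost surely on a countable dense subset of $\mathcal K_*$, and hence on all of $\mathcal K_*$. Part (a) follows.

For (b), every unit $v\in N$ satisfies $\mathbb Er(w;\xi)\ge\mu\,\mathrm{dist}(w,\mathcal K_*)\ge\mu\langle v,w-w_*\rangle$ for all $w$. Thus $\mu v\in\partial\,\mathbb Er(w_*;\xi)$. ∎

## 4. Perturbed Empirical Risk Minimization under Sharp Growth

The method is given in Algorithm 1. The perturbation is added to the sum of the losses, so its effect on their average is smaller by a factor of $n$.

> **Algorithm 1** (perturbed ERM)
>
> 1. **Input:** i.i.d. samples $\xi_1,\dots,\xi_n$, the constant $G$, and $\delta\in(0,1)$.
> 2. Set $\ell=\log(2nd/\delta)$ and $\sigma=36G\sqrt\ell$.
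> 3. Draw $z\sim\mathcal N(0,\sigma^2I_d)$ independently of the samples.
> 4. **Output:** $\widehat w\in\arg\min_{w\in\mathcal K}\big\{\sum_{i=1}^nf(w;\xi_i)-\langle z,w\rangle\big\}$.

**Theorem 1.** *Suppose Assumption 1 and (2) hold. There is a universal constant $C$ such that, if*

$$n\ge C\,(\kappa^2+\kappa\sqrt d)\log(2nd/\delta),\tag{3}$$

*then Algorithm 1 returns $\widehat w\in\mathcal K_*$ with probability at least $1-\delta$. In particular, $O\big((\kappa^2+\kappa\sqrt d)\log(2\kappa d/\delta)\big)$ samples suffice.*

**Remark.** By Lemma 1, the objective in Step 4 equals $\sum_ir(w;\xi_i)-\langle u,w\rangle$ up to a constant, where

$$u=z-\sum_{i=1}^n\zeta(\xi_i).\tag{4}$$

The natural candidate for $\widehat w$ is a maximizer of $\langle u,\cdot\rangle$ over $\mathcal K_*$. We certify this candidate by writing $u$ exactly as a sum of subgradients of the sampled remainders.

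Two obstacles arise. First, subtracting a subgradient from $u$ may take us out of the normal cone. Second, $u$ depends on the samples. Sections 4.1 and 4.2 address these in turn, and each costs a factor $\sqrt d$. The two costs add rather than multiply.

### 4.1. Deep points of a convex cone

Let $N\subseteq\mathbb R^d$ be a closed convex cone. For $x\in N$, define

$$T_x=\{v:\ x+tv\in N\text{ and }x-tv\in N\text{ for some }t>0\}.$$

This is a linear subspace containing $x$, and it is unchanged when $x$ is multiplied by a positive scalar. We need three facts.

**(F1)** If $y\in N$ and $x-y\in N$, then $y\in T_x$. Indeed, $x\pm y\in N$.

**(F2)** If a bounded random vector $g\in N$ has mean $x$, then $g\in T_x$ almost surely. For every event $A$, (F1) gives $\mathbb E[g1_A]\in T_x$. Hence the component of $g$ orthogonal to $T_x$ vanishes almost surely.

**(F3)** If $v\in T_x$ and $x+v\in N$, then $T_{x+v}\subseteq T_x$. Indeed, $x$ is a convex combination, with positive weights, of $x+v$ and some $x-tv\in N$.

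Put $\rho=1/(4\sqrt d)$. Call $x\in N$ *deep* if $x+v\in N$ for every $v\in T_x$ with $\|v\|\le\rho\|x\|$.

**Lemma 2.** *Every nonzero $x\in N$ can be written as $x=\sum_{j=1}^J\alpha_jU_j$, where $J\le d+2$, the $U_j\in N$ are deep unit vectors, $\alpha_j>0$, and $\sum_j\alpha_j\le2\|x\|$.*

**Proof.** Suppose that $y\in N$ is not deep. Choose $v_0\in T_y$ with $\|v_0\|\le\rho\|y\|$ and $y+v_0\notin N$. Let $t\in(0,1)$ be the largest number for which both $y+tv_0$ and $y-tv_0$ lie in $N$.

For one of the two choices $v=\pm tv_0$, the ray from $y$ in direction $v$ leaves $N$ at $y+v$. Then $v\notin T_{y+v}$, so (F3) gives

$$\dim T_{y+v}\le\dim T_y-1,\qquad\dim T_{y-v}\le\dim T_y.$$

Start a random walk at $x$. From a point $y$ that is not deep, move to $y+v$ or $y-v$ with equal probability. Stop at the first deep point $U$. The dimension never increases, and it drops with probability at least $1/2$ at each move. The walk therefore stops almost surely.

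Let $V(y)=(1+1/d)^{\dim T_y}\|y\|^2$. Then

$$\frac{V(y+v)+V(y-v)}2\le\Big(1+\frac1d\Big)^{\dim T_y}\Big(\|y\|^2+\|v\|^2-\frac{\|y+v\|^2}{2(d+1)}\Big)\le V(y).$$

The last inequality uses $\|v\|^2\le\|y\|^2/(16d)$ and $\|y+v\|^2\ge9\|y\|^2/16$.

Thus the walk is a martingale whose second moments are at most $V(x)\le e\|x\|^2$. It follows that $\mathbb EU=x$ and $\mathbb E\|U\|\le2\|x\|$.

In finite dimension, the mean of an integrable random vector lies in the convex hull of its range. Apply this fact and Carathéodory's theorem to $(U,\|U\|)\in\mathbb R^{d+1}$. Discarding zero vectors and normalizing the others gives the claim. ∎

The next lemma shows that one sample can make progress on any vector in the normal cone while keeping it in that cone.

**Lemma 3.** *Let $N$ and $D(\xi)$ be as in Lemma 1. For nonzero $x\in N$, define*

$$s(x;\xi)=\max\Big\{\frac{\langle g,x\rangle}{\|x\|}:\ g\in D(\xi),\ \ x-\frac{\rho\|x\|}Lg\in N\Big\}.\tag{5}$$

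*Then $0\le s(x;\xi)\le L$ and $\mathbb Es(x;\xi)\ge\mu/2$.*

**Proof.** The feasible set is compact, contains $0$, and lies in $\mathcal B(L)$. This gives the first claim.

Decompose $x$ by Lemma 2, and let $m=\sum_j\alpha_j$, so that $\|x\|\le m\le2\|x\|$. By Lemma 1(b), choose $g_j(\xi)\in D(\xi)$ with mean $\mu U_j$. By (F2), $g_j(\xi)\in T_{U_j}$ almost surely. Since $U_j$ is deep,

$$U_j-(\rho/L)g_j(\xi)\in N.$$

Let $g=m^{-1}\sum_j\alpha_jg_j$, which lies in $D(\xi)$. Summing the last display with weights $\alpha_j$ gives $x-(\rho m/L)g\in N$. Since $m\ge\|x\|$, convexity shows that $g$ is feasible in (5). Finally, $\mathbb E\langle g,x\rangle/\|x\|=\mu\|x\|/m\ge\mu/2$. ∎

### 4.2. Conditioning on the total linear term

The Gaussian perturbation limits how much $u$ reveals about any one sample. As a result, nonnegative progress survives conditioning on $u$.

**Lemma 4.** *Let $u$ be given by (4), with $\sigma\ge2L$, and let $p>0$. Let $X_i=X_i(u,\xi_1,\dots,\xi_i)\in[0,1]$ be measurable functions such that*

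$$\mathbb E_{\xi}\,X_i(u,\xi_1,\dots,\xi_{i-1},\xi)\ge p$$

*for every fixed value of the other arguments. Then*

$$\Pr\Big(\sum_{i=1}^nX_i<\frac{np}8\Big)\le e^{-np/32}+\frac{2n}p\,e^{-\sigma^2/(8L^2)}.$$

**Proof.** Put $\gamma=e^{-\sigma^2/(8L^2)}$. For $\|a\|\le L$ and measurable $\psi:\mathbb R^d\to[0,1]$, we have

$$\mathbb E\psi(z+a)\le2\,\mathbb E\psi(z)+\gamma.\tag{6}$$

Indeed, the log-ratio of the two densities at $z+a$ is $\langle z,a\rangle/\sigma^2+\|a\|^2/(2\sigma^2)$. It exceeds $\log2$ only if $\langle z,a\rangle>\sigma^2/2$, and this has probability at most $\gamma$.

Let $\mathcal F_i$ be generated by $u,\xi_1,\dots,\xi_i$. Define

$$A_i=\{\mathbb E[X_i\mid\mathcal F_{i-1}]<p/4\},$$

and write $1_{A_i}X_i=\Psi(u,\xi_1,\dots,\xi_i)$. Take an independent copy $\xi_i'$ and set $u'=u+\zeta(\xi_i)-\zeta(\xi_i')$. Exchanging $\xi_i$ and $\xi_i'$ gives

$$\mathbb E\Psi(u',\xi_1,\dots,\xi_i)=\mathbb E\Psi(u,\xi_1,\dots,\xi_{i-1},\xi_i')\ge p\Pr(A_i).$$

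Conditionally on all the samples and on $\xi_i'$, the vector $u'$ is a shift of $u$ by at most $L$. By (6), the left side is at most

$$2\,\mathbb E[1_{A_i}X_i]+\gamma\le(p/2)\Pr(A_i)+\gamma.$$

Hence $\Pr(A_i)\le2\gamma/p$.

Since $e^{-t}\le1-(1-e^{-1})t$ on $[0,1]$, the process

$$\exp\Big(-\sum_{i\le k}X_i+(1-e^{-1})\sum_{i\le k}\mathbb E[X_i\mid\mathcal F_{i-1}]\Big),\qquad k=0,\dots,n,$$

is a supermartingale. If no $A_i$ occurs and $\sum_iX_i<np/8$, its final value exceeds $e^{np/32}$. Markov's inequality and a union bound over the $A_i$ finish the proof. ∎

### 4.3. Proof of Theorem 1

For almost every $z$, the minimizer in Step 4 is unique, because the convex conjugate of the empirical objective restricted to $\mathcal K$ is differentiable almost everywhere. Also, $u\ne0$ almost surely.

Choose $w_*\in\arg\max_{\mathcal K_*}\langle u,\cdot\rangle$ as a function of $u$ alone. Let $N$ and $D(\xi)$ be the corresponding sets from Lemma 1. Then $u\in N$. It suffices to prove

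$$u\in\mathcal D:=D(\xi_1)+\dots+D(\xi_n).\tag{7}$$

Indeed, (7) says that $w_*$ minimizes $\sum_ir(w;\xi_i)-\langle u,w\rangle$, so uniqueness gives $\widehat w=w_*$. Note that $\mathcal D$ is convex and $0\in\mathcal D\subseteq N$.

**Step 1: targets.** By Lemma 2, write $u=\sum_j\alpha_jU_j$. Put $R=2\|u\|$ and $\tau=R/(8d)$. For each $j$, choose an orthonormal basis $(b_{jl})_l$ of $T_{U_j}$. We call the vectors

$$v=R\,(U_j\pm\rho b_{jl})$$

*targets*. They lie in $N$ because the $U_j$ are deep, and they have norm at most $2R$. There are at most $2d(d+2)$ of them, and we repeat some if necessary to reach exactly this number.

All these choices depend only on $u$. The choices here and below are made from Borel relations, so they can be taken universally measurable by the Jankov–von Neumann theorem (Bertsekas and Shreve, 1978).

**Step 2: approximating one target.** Fix a target $v$, put $x_0=v$, and let

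$$\beta=\min\{\rho/L,\ \mu/(4L^2)\}.$$

Given $x_{i-1}\ne0$, let $s_i=s(x_{i-1};\xi_i)$ and let $g_i$ attain the maximum in (5). Define

$$a_i=\min\{1,\beta\|x_{i-1}\|\}\,1_{\{s_i\ge\mu/4\}},\qquad x_i=x_{i-1}-a_ig_i,\qquad X_i=\frac{s_i}L\,1_{\{s_i\ge\mu/4\}}.$$

If $x_{i-1}=0$, set $a_i=0$, $g_i=0$, $x_i=0$ and $X_i=1$.

Since $a_i\le\rho\|x_{i-1}\|/L$, every $x_i$ lies in $N$. Since $a_i\le1$, we also have $v-x_n=\sum_ia_ig_i\in\mathcal D$.

By Lemma 3, the variables $X_i$ satisfy the hypothesis of Lemma 4 with $p=\mu/(4L)=1/(24\kappa)$. Moreover, $\sigma^2/(8L^2)=4.5\,\ell$. A union bound shows that $\sum_iX_i\ge np/8$ holds for all targets, except with probability at most

$$2d(d+2)\big(e^{-n/(768\kappa)}+48n\kappa\,e^{-4.5\ell}\big)\le\delta/2.\tag{8}$$

The last inequality holds under (3) when $C$ is large enough.

We next convert this progress into a bound on $\|x_n\|$. If some $x_i$ is zero, then $x_n=0$. Otherwise, whenever $a_i>0$ we have $a_iL^2\le\|x_{i-1}\|s_i$. Hence, at every step,

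$$\|x_i\|^2\le\|x_{i-1}\|^2-a_is_i\|x_{i-1}\|,\qquad\text{so}\qquad\|x_i\|\le\|x_{i-1}\|-\frac{a_is_i}2.$$

The function $\phi(t)=t+\beta^{-1}\log(t/\tau)$ is increasing and concave, and $\phi'(t)\ge1/\min\{1,\beta t\}$. Therefore

$$\phi(\|x_i\|)\le\phi(\|x_{i-1}\|)-LX_i/2.$$

Summing over $i$ and using $\|v\|\le2R$ gives

$$\phi(\|x_n\|)\le4\|u\|+\beta^{-1}\log(16d)-\frac{n\mu}{64}.\tag{9}$$

Gaussian concentration and the bounded-differences inequality give, with probability at least $1-2e^{-\ell}\ge1-\delta/2$,

$$\|u\|\le\sigma(\sqrt d+\sqrt{2\ell})+3G\sqrt n\,(1+\sqrt{2\ell}).$$

Also, $\beta^{-1}\le24G\sqrt d+144G\kappa$ and $\mu=G/\kappa$. Under (3), with $C$ large enough, the right side of (9) is therefore nonpositive. This forces $\|x_n\|\le\tau$.

We conclude that, with probability at least $1-\delta$, every target $v$ has a point $y_v$ satisfying

$$y_v\in\mathcal D,\qquad v-y_v\in N,\qquad\|v-y_v\|\le\tau.\tag{10}$$

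**Step 3: removing the approximation error.** Fix $j$ and consider the targets associated with $U_j$. By (10), (F1) and (F3), we have $y_v\in T_v\subseteq T_{U_j}$.

For any unit vector $h\in T_{U_j}$, one of these targets satisfies

$$\langle h,v-RU_j\rangle\ge R\rho/\sqrt d=2\tau.$$

For that target, $\langle h,y_v-RU_j\rangle\ge\tau>0$. Thus no hyperplane in $T_{U_j}$ separates $RU_j$ from the points $y_v$. It follows that $RU_j$ lies in their convex hull, and hence in $\mathcal D$.

Finally, $u=\sum_j(\alpha_j/R)\,RU_j$ with $\sum_j\alpha_j/R\le1$. Since $\mathcal D$ is convex and contains $0$, this proves (7). ∎

## 5. Lower Bounds

### 5.1. ERM without a perturbation

**Theorem 2.** *For every $n$, there is a problem in $\mathbb R^2$ satisfying Assumption 1 and (2), with $G=c=2$, for which almost surely no minimizer of $\sum_{i=1}^nf(\cdot;\xi_i)$ over $\mathcal K$ lies in $\mathcal K_*$.*

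**Proof.** Let $M=2n+1$. Draw $h_1,\dots,h_M$ independently and uniformly from $\mathcal B(1/2)$, and put $\zeta_j=h_j-M^{-1}\sum_kh_k$. For a multiset $S$ of $n$ indices, let $\zeta_S=\sum_{j\in S}\zeta_j$.

If $m_S$ is the vector of multiplicities of $S$, then $\zeta_S=\sum_j(m_{S,j}-n/M)h_j$. These coefficient vectors are nonzero. They are also pairwise nonproportional, because any two multisets omit a common index, which forces the proportionality factor to be one. We can therefore fix the $h_j$ so that the directions $u_S=-\zeta_S/\|\zeta_S\|$ are well defined and distinct.

Choose $\eta\in(0,1)$ so small that each unit vector $v$ satisfies $(1+\eta)\langle v,u_S\rangle>1$ for at most one $S$. Let $\mathcal K=\mathcal B(2)$, let $j$ be uniform on $\{1,\dots,M\}$, and define

$$C_j=\mathrm{conv}\big(\mathcal B(1)\cup\{(1+\eta)u_S:\ j\in S\}\big),\qquad f(w;j)=\langle\zeta_j,w\rangle+\mathrm{dist}(w,C_j).$$

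Then $F=0$ on $\mathcal B(1)$. For $\|w\|>1$, put $v=w/\|w\|$. All but at most $n$ of the sets $C_j$ lie in the halfspace $\{\langle v,\cdot\rangle\le1\}$. Hence $F(w)\ge(\|w\|-1)/2$, so $\mathcal K_*=\mathcal B(1)$ and (2) holds.

For the observed multiset $S$, the empirical sum has minimum $-\|\zeta_S\|$ over $\mathcal K_*$. At $(1+\eta)u_S$, it takes the smaller value $-(1+\eta)\|\zeta_S\|$. ∎

### 5.2. Arbitrary linear perturbations

**Theorem 3.** *Let $d\ge2$ and $\kappa\ge4$. There is a problem satisfying Assumption 1 and (2), with $cG=\kappa$, that has the following property. For every $n$ and every random vector $z$ independent of the samples,*

$$\Pr\Big(\mathcal K_*\cap\arg\min_{w\in\mathcal K}\Big\{\sum_{i=1}^nf(w;\xi_i)-\langle z,w\rangle\Big\}\ne\emptyset\Big)\le\frac1{2d}+\frac{576\,n^2}{\kappa^2d}.$$

**Proof.** Take $G=2$, $\mu=2/\kappa$, $\lambda=\sqrt{2/d}$ and $\mathcal K=\mathcal B(2)$. Let $\xi=(j,\varsigma)$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$. Define

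$$H_j(w)=\max\{\langle v,w\rangle:\ \|v\|\le1,\ |v_j|\le\lambda\},\qquad f(w;\xi)=\varsigma w_j+2\mu\,(H_j(w)-1)_+.$$

For a unit vector $w$, we have $H_j(w)\le1$, with equality exactly when $|w_j|\le\lambda$. Equality holds for at least half of the indices. By homogeneity of $H_j$, we get $F=0$ on $\mathcal B(1)$ and $F(w)\ge\mu(\|w\|-1)_+$. Thus $\mathcal K_*=\mathcal B(1)$, and (2) holds with $c=1/\mu$.

We may assume $32\mu^2n^2\le d$, since the bound is otherwise trivial. Let $u=z-\sum_i\varsigma_ie_{j_i}$, where the $e_j$ are the coordinate vectors. Conditionally on $z$ and the other samples, at most one of the $2d$ values of $\xi_1$ gives $\|u\|<1/2$. This event therefore has probability at most $1/(2d)$.

Let $\mathcal E$ be the event that $\|u\|\ge1/2$ and some minimizer lies in $\mathcal K_*$. On $\mathcal E$, that minimizer must be $u/\|u\|$. The outward radial derivative of the objective there is nonnegative, so

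$$\|u\|\le2\mu\,\#\{i:\ |u_{j_i}|\le\lambda\|u\|\}.$$

In particular, $\|u\|\le2\mu n$, and hence $\lambda\|u\|\le1/2$.

The vector $y^i=u+\varsigma_ie_{j_i}$ is independent of $\xi_i$. On $\mathcal E$, it satisfies $\|y^i\|\le3\|u\|\le6\mu n$. For each index $i$ counted above, it also satisfies $|y^i_{j_i}|\ge1/2$. Therefore

$$1_{\mathcal E}\le6\mu\sum_{i=1}^n\frac{1\{|y^i_{j_i}|\ge1/2,\ \|y^i\|\le6\mu n\}}{\|y^i\|},$$

where a term is read as zero when its indicator vanishes. Given $y^i$, the event $|y^i_{j_i}|\ge1/2$ has probability at most $4\|y^i\|^2/d$. Taking expectations gives $\Pr(\mathcal E)\le144\mu^2n^2/d=576n^2/(\kappa^2d)$. ∎

**Remark.** Success probability $3/4$ thus requires $n\ge\kappa\sqrt d/34$. In addition, every estimator needs $\Omega(\kappa^2)$ samples. To see this, take the losses $\pm Gw$ on $[-1,1]$ with mean slope $\pm G/\kappa$. Finding the minimizer amounts to deciding the direction of a coin's bias of order $1/\kappa$. Together, these bounds match Theorem 1 up to its logarithmic factor.

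### 5.3. Arbitrary estimators

We now allow any randomized estimator with complete access to the sampled functions.

**Theorem 4.** *Let $q>j\ge1$ be integers, let $d=\binom qj$, and let $n\le q-j$. There is a family of problems on $\mathcal K=\mathcal B(1)\subset\mathbb R^d$ with nonnegative losses, $F_*=0$, $G=1$ and a unique minimizer $w_*$, satisfying (2) with $c^2=q(j+2)/j^2$. For every estimator, each of the following holds on some member of the family:*

$$\Pr(\widehat w\ne w_*)\ge\frac12,\qquad\qquad\mathbb E\|\widehat w-w_*\|^2\ge\prod_{t=0}^{n-1}\Big(1-\frac j{q-t}\Big).$$

**Proof.** Identify $\mathbb R^d$ with the exterior power $\Lambda^j\mathbb R^q$. For a unit vector $a\in\mathbb R^q$, let $P_a$ be the orthogonal projection with kernel $\Lambda^j(a^\perp)$. Draw $a$ uniformly from the sphere, and set

$$\xi=(a,P_aw_*),\qquad f(w;\xi)=\|P_aw-P_aw_*\|.$$

Fix a unit vector $x\in\Lambda^j\mathbb R^q$, and let $Y=\|P_ax\|$. This equals the norm of the contraction of $x$ with $a$, and contraction is linear in $a$. Hence $Y^2=a^\top Ma$ for a matrix $0\preceq M\preceq I$.

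Each basis wedge contains $j$ basis vectors, so summing over an orthonormal basis gives $\mathrm{tr}\,M=j$. The moments of the uniform distribution on the sphere then give

$$\mathbb EY^2=\frac jq,\qquad\mathbb EY^4=\frac{(\mathrm{tr}\,M)^2+2\,\mathrm{tr}\,M^2}{q(q+2)}\le\frac{j(j+2)}{q^2}.$$

By Hölder's inequality, $\mathbb EY\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge1/c$. This proves (2) and the uniqueness of the minimizer.

All the sampled projections vanish on $W=\Lambda^j(\{a_1,\dots,a_n\}^\perp)$. Almost surely, $\dim W=\binom{q-n}j\ge1$.

Draw $w_*$ uniformly from the unit sphere, and let $\Pi_W$ be the orthogonal projection onto $W$. Given $a_1,\dots,a_n$, the reflected point $w_*'=w_*-2\Pi_Ww_*$ has the same distribution as $w_*$ and produces the same data. It differs from $w_*$ almost surely, so the average probability of exact recovery is at most $1/2$. Moreover,

$$\mathbb E\|\widehat w-w_*\|^2=\tfrac12\,\mathbb E\big[\|\widehat w-w_*\|^2+\|\widehat w-w_*'\|^2\big]\ge\mathbb E\|\Pi_Ww_*\|^2=\binom{q-n}j\Big/\binom qj.$$

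The last ratio is the stated product. ∎

**Corollary 1.**

*(a) Let $\kappa\ge3$ and $d\ge\kappa^2$. An estimator that is exact with probability greater than $1/2$ on every problem satisfying Assumption 1 and (2) with $cG=\kappa$ needs*

$$n>\frac{\kappa^2}9\Big\lfloor\frac{\log d}{2\log\kappa}\Big\rfloor.$$

*(b) Let $\kappa>1$. Consider all such problems, in all dimensions, with $\mathcal K=\mathcal B(1)$, nonnegative losses and $F_*=0$. For every $n$, the minimax value of $\mathbb E\,\mathrm{dist}^2(\widehat w,\mathcal K_*)$ over this class is exactly $(1-\kappa^{-2})^n$.*

**Proof.** For (a), take $j=\lfloor\log d/(2\log\kappa)\rfloor$ and $q=j\lfloor\kappa^2/3\rfloor$. Then $q(j+2)/j^2\le\kappa^2$, $\binom qj\le\kappa^{2j}\le d$, and $q-j\ge j\kappa^2/9$. Embed the family of Theorem 4 in a subspace of $\mathbb R^d$.

For the lower bound in (b), take $q=\lfloor\kappa^2j^2/(j+2)\rfloor$ and let $j\to\infty$.

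The upper bound is the usual analysis of the stochastic Polyak step (cf. Asi and Duchi, 2019). Start from $w_0=0$, and let $w_t$ be the projection onto $\mathcal K$ of $w_{t-1}-f(w_{t-1};\xi_t)g_t/G^2$, where $g_t\in\partial f(w_{t-1};\xi_t)$. The losses vanish on $\mathcal K_*$ almost surely, so

$$\mathrm{dist}^2(w_t,\mathcal K_*)\le\mathrm{dist}^2(w_{t-1},\mathcal K_*)-f(w_{t-1};\xi_t)^2/G^2.$$

By Jensen's inequality and (2), each step multiplies the expected squared distance by at most $1-\kappa^{-2}$. ∎

**Remark.** The instances of Theorem 4 satisfy $\|w-w_*\|/c\le F(w)\le\sqrt3\,\|w-w_*\|/c$. For $\kappa\ge2$ and $\epsilon\le\epsilon_0/2$, reaching root-mean-square gap $\epsilon$ from initial gap $\epsilon_0$ therefore requires $\Omega(\kappa^2\log(\epsilon_0/\epsilon))$ samples in sufficiently high dimension. Thus, among dimension-free guarantees, the logarithm in the bound for ASSG cannot be removed by any form of sample reuse.

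## 6. Applications

**Polyhedral learning problems.** Consider an average of hinge, absolute or quantile losses, with an $\ell_1$ penalty, over a polytope. The objective is polyhedral, so it satisfies (2) for some $c$ (Burke and Ferris, 1993), although its minimizer need not be unique. Theorem 1 recovers an exact minimizer of the full average from a random subsample. The subsample size depends on the data only through $c$, $G$ and $d$. The constant $c$ may be large, as it may be for ASSG.

**Two-stage convex programs.** Suppose the recourse costs are convex and uniformly Lipschitz, the first-stage feasible set is compact and convex, and the expected cost satisfies (2). Algorithm 1 is then the usual sample average approximation with a randomly shifted first-stage cost vector. It gives an exactly optimal first-stage decision without polyhedrality, finite support or uniqueness. If the sampled problem is a linear program, the perturbed problem is a linear program of the same size.

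## 7. Conclusion

Under sharp growth, a convex Lipschitz stochastic program can be solved exactly, with high probability, from $\widetilde O(\kappa^2+\kappa\sqrt d)$ samples, whatever its optimal set. One random linear perturbation achieves this, whereas ordinary ERM has no uniform guarantee of exactness at any sample size. Some dependence on the dimension is unavoidable. It remains open whether an estimator outside the class of linear perturbations can make this dependence polylogarithmic for arbitrary optimal sets.

## References

- Agarwal, A., Bartlett, P., Ravikumar, P., and Wainwright, M. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.
- Asi, H. and Duchi, J. The importance of better models in stochastic optimization. *PNAS*, 2019.
- Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
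- Bertsekas, D. Stochastic optimization problems with nondifferentiable cost functionals. *J. Optim. Theory Appl.*, 1973.
- Bertsekas, D. and Shreve, S. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.
- Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- Burke, J. and Ferris, M. Weak sharp minima in mathematical programming. *SIAM J. Control Optim.*, 1993.
- Burla, T. and Livni, R. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.
- Carmon, D., Livni, R., and Yehudayoff, A. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.
- Chaudhuri, K., Monteleoni, C., and Sarwate, A. Differentially private empirical risk minimization. *JMLR*, 2011.
- Davis, D., Drusvyatskiy, D., and Charisopoulos, V. Stochastic algorithms with geometric step decay converge linearly on sharp functions. arXiv preprint, 2019.
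- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- Feldman, V. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NIPS*, 2016.
- Haagerup, U. and Musat, M. On the best constants in noncommutative Khintchine-type inequalities. *J. Funct. Anal.*, 2007.
- Juditsky, A. and Nesterov, Y. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 2014.
- Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.
- Liu, M., Zhang, X., Zhang, L., Jin, R., and Yang, T. Fast rates of ERM and stochastic approximation: adaptive to error bound conditions. *NeurIPS*, 2018.
- Lovett, S. and Meka, R. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.
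- Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Stochastic convex optimization. *COLT*, 2009.
- Shapiro, A. and Homem-de-Mello, T. On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs. *SIAM J. Optim.*, 2000.
- Shapiro, A., Homem-de-Mello, T., and Kim, J. Conditioning of convex piecewise linear stochastic programs. *Math. Program.*, 2002.
- Strohmer, T. and Vershynin, R. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 2009.
- Xu, Y., Lin, Q., and Yang, T. Stochastic convex optimization: faster local growth implies faster global convergence. *ICML*, 2017.
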